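# Principal stratification with continuous treatments, nonparametric outcome models and unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a continuous treatment, a principal stratum is a whole curve of potential intermediates, and each unit reveals one point of it. When principal ignorability fails, existing theory identifies a linear, finite-dimensional outcome model if the covariance kernel of the curve is known, and a kernel parameter if the outcome model is known. We identify both at once, without a parametric form for the effect of the curve. We show that 1) variation in the treatment alone identifies a nonparametric outcome model on a grid, and identifies the correlation parameter exactly when principal ignorability fails; 2) for the squared exponential kernel and unrestricted interactions, an arithmetic condition on the grid is necessary and sufficient; and 3) with one continuous covariate, the grid, the form of the kernel and the Gaussian law can all be dropped, under conditions that hold generically.

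## 1 Introduction and background

Principal stratification (Frangakis and Rubin, 2002) compares potential outcomes among units that share the same potential values of an intermediate variable. These values are never observed together. An analysis must therefore determine two latent objects: the distribution of the strata, and the mean outcome within each stratum.

Most of the theory for continuous intermediates concerns binary treatments. Lu et al. (2025) and Zhang and Yang (2025) combine principal ignorability with a specified copula. Jiang and Ding (2021) replace principal ignorability by conditions on an auxiliary variable, but need the distribution of the strata to be identified separately. Bartolucci and Grilli (2011) and Schwartz et al. (2011) learn the association between potential intermediates from the outcome. Wu and Antonelli (2024) show that, even in a linear model, this requires further constraints. Other recent work gives bounds (Chen et al., 2026).

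Antonelli et al. (2023) introduced the framework for continuous treatments, with a Gaussian process for the intermediate. Their Theorem 2 shows that an unrestricted outcome model is not identified. Their Theorem 3 identifies a finite-dimensional model that is linear in the trajectory, given a known kernel and a rank condition. Their Theorem 4 identifies the correlation parameter with the other parameters fixed at their true values. They state without proof that a parametric kernel and the outcome model can be identified jointly, and they ask how flexible the outcome model can be made. We know of no later work that answers this.

We give two answers. Section 3 keeps their grid and their splines in the treatment, and removes the parametric form in the intermediates and the covariates. The correlation parameter is unknown, and no rank condition is assumed. Section 4 instead keeps a finite basis in the covariates, and identifies a nonparametric functional of the entire trajectory together with the law of that trajectory.

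Several of our tools have precedents. Section 3 uses the argument with homogeneous polynomials behind the sharp Cramér–Wold theorem (Cuesta-Albertos et al., 2007; see also Gaillac and Gautier, 2021). Section 4 uses paired convolution equations, as Schennach (2007) does for mismeasured regressors. That a smooth curve can determine analytic functions of several variables goes back to Diederich and Fornæss (1982).

## 2 Principal stratification with a continuous treatment

### 2.1 Notation and causal estimands

Let $\mathcal T=[0,L]$ be the set of treatment levels, and let $\mathbb B=C(\mathcal T)$ carry the supremum norm. A unit has a trajectory $\mathbf S=\{S(t)\}\in\mathbb B$, potential outcomes $Y(t)$, and covariates $X$ with compact support $\mathcal X$. We observe $(Y,S,T,X)$, where $S=S(T)$ and $Y=Y(T)$. Write
$$Y(t)=f(t,\mathbf S,X)+\epsilon(t),\qquad E[\epsilon(t)\mid \mathbf S,X]=0,$$
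where $\epsilon$ is a measurable process whose law is otherwise unrestricted. The estimands are
$$E[Y(t)\mid a<g(\mathbf S)<b]=E[f(t,\mathbf S,X)\mid a<g(\mathbf S)<b],\tag{1}$$
for unions of strata with positive probability. A leading choice of $g$ is $\operatorname{range}(s)=\max s-\min s$. *Principal ignorability* means that $f(t,s,x)$ depends on $s$ only through $s(t)$.

### 2.2 Assumptions and observational equivalence

Call a function *regular* if it is continuous and bounded by a polynomial in the norm of its intermediate argument.

**Assumption 1** (Strong unconfoundedness and overlap). $\{S(t),Y(t)\}_{t\in\mathcal T}$ is independent of $T$ given $X$, and $T$ has a positive conditional density on $\mathcal T$.

**Assumption 2** (Location model). $\mathbf S=m_X+W$, where $m_x(t)=m(t,x)$ is continuous. The process $W$ is independent of $X$, has mean zero and law $\mu$, and satisfies $Ee^{c\|W\|}<\infty$ for some $c>0$. The function $f$ is regular.

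Both assumptions hold throughout. We call $(m,\mu,f)$ a *specification*. Two specifications are *equivalent* if errors can be chosen for each so that the observed data have the same law. A quantity is *identified* at a specification if it takes the same value at every equivalent specification in the model. Thus our positive results hold for every error law, and our negative results assert failure for some error law.

Let $K$ be the covariance kernel of $W$, put $K_t=K(t,\cdot)$, and for $h\in\mathbb B$ define
$$Pf(t,h,x)=Ef(t,h+W,x),\qquad A_{t,u}(h,x)=E\big[f(t,h+W,x)e^{iuW(t)}\big].$$
A tilde marks the objects belonging to a second specification.

**Proposition 1.** *Two specifications are equivalent if and only if $m=\tilde m$, the variables $W(t)$ and $\tilde W(t)$ have the same law for each $t$, and $A_{t,u}(m_x,x)=\tilde A_{t,u}(m_x,x)$ for all $t,u,x$. For Gaussian specifications, the last condition can be replaced by*
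$$Pf(t,m_x+vK_t,x)=\tilde P\tilde f(t,m_x+v\tilde K_t,x)\quad\text{for all }t,x\text{ and }v\in\mathbb R.\tag{2}$$

The proof is in Appendix A. The data reveal the smoothed outcome model along lines. The treatment changes the direction of the line, and the covariates change its position. For linear $f$ we have $Pf=f$, and with $K$ known, (2) is the identity behind Theorem 3 of Antonelli et al. (2023).

## 3 Identification from variation in the treatment

### 3.1 Joint identification with a nonparametric outcome model

Fix a grid $t_1<\dots<t_M$ in $\mathcal T$.

**Assumption 3.** For unknown regular functions $\lambda$, $\psi$ and $F$,
$$f(t,s,x)=\lambda(t,x)+\psi(t,s(t),x)+F(t,s(t_1),\dots,s(t_M),x).\tag{3}$$
For each $x$, the set $\mathcal T$ splits into finitely many intervals on which $\psi$ and $F$ are polynomials in $t$, with coefficients that are arbitrary functions of the other arguments. The knots and degrees are unknown. In addition, at least one of the following holds:

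- (i) on each interval, $\psi$ is also a polynomial in $s(t)$;
- (ii) on each interval, $m(\cdot,x)$ agrees with a real-analytic function on $\mathbb R$ of polynomial growth.

Condition (i) places no further restriction on $m$. Condition (ii) covers splines and finite sums of soft trees with logistic gates. Covariates may be discrete or absent.

**Theorem 1** (Joint identification). *Suppose Assumption 3 holds and $W$ is Gaussian. Consider the following models, with $\sigma^2>0$ and $\rho>0$ unknown.*

- *(a) $K(t,t')=\sigma^2e^{-(t-t')^2/\rho}$, the grid is arbitrary, and $F=\sum_jF_j(t,s(t_j),x)$.*
- *(b) The kernel is as in (a), $F$ has unrestricted interactions, and $t_2-t_1,\dots,t_M-t_1$ are linearly independent over $\mathbb Q$.*
- *(c) $K(t,t')=\sigma^2\{1+(t-t')^2/\rho\}^{-\tau}$ for a known irrational $\tau>0$, the grid is arbitrary, $F$ has unrestricted interactions, and (i) holds.*

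*In each model, $m$, $\sigma^2$ and $f$ are identified at every specification. The parameter $\rho$ is identified if and only if principal ignorability fails, and in that case all estimands (1) are identified.*

*If the grid condition in (b) fails, then $f$ is identified at no specification of that model, even when the kernel is known.*

The proof is in Appendix B. The model fitted by Antonelli et al. (2023) is the special case of (a) in which $\psi$ and the $F_j$ are linear in the intermediates. For that model, Theorem 1 proves their joint identification claim with no rank condition and with $\lambda$ nonparametric. It also shows that linearity is unnecessary: the effect of the unobserved intermediates can have any shape, and that shape can vary with $x$. The condition in (b) holds for Lebesgue-almost every grid.

The mechanism is specific to continuous treatments. The contribution of $F$ to the coefficient of $v^n$ in (2) is a homogeneous polynomial of degree $n$ in $K(t,t_1),\dots,K(t,t_M)$. A binary treatment evaluates this expression twice. A continuous treatment evaluates it along a curve, which determines it unless the curve satisfies an algebraic relation.

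### 3.2 Limits on the flexibility of the outcome model

Such a relation arises for the squared exponential kernel on a grid with equal spacing $\delta$:
$$K(t,t_1)K(t,t_3)=e^{-2\delta^2/\rho}K(t,t_2)^2.$$
This is why (b) needs a condition on the grid.

The dependence on $t$ cannot be left free. For $M\ge2$, adding
$$K(t,t_2)\{s(t_1)-m(t_1,x)\}-K(t,t_1)\{s(t_2)-m(t_2,x)\}$$
to $f$ preserves (2).

Nor can the separation of $\psi$ from $F$ be dropped. Take the kernel in (a), with $m=0$ and $\sigma=1$. The model $\{s(t)^2-1\}s(t_1)$ with parameter $\rho$ and the model $s(t)\{s(t_1)^2-1\}$ with parameter $2\rho$ both give
$$E[Y\mid T=t,S=y]=y(y^2-1)e^{-(t-t_1)^2/\rho}.$$
They are therefore equivalent.

## 4 Using a covariate to identify the distribution of principal strata

### 4.1 Assumptions

We now drop Assumption 3 and take $\mathcal X=[0,1]^p$, where $p=1$ is allowed. Fix a separable Hilbert space $\mathbb H$ that is continuously and densely embedded in $\mathbb B$.

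**Assumption 4.**

- (i) $f(t,s,x)=\sum_{j=1}^Jb_j(t,x)F_j(t,s)$, with known continuous $b_1=1,b_2,\dots,b_J$ and unknown regular $F_j$ on $\mathcal T\times\mathbb B$.
- (ii) $m_x=m_*+\eta(x)$, where $m_*\in\mathbb B$ and $\eta:\mathcal X\to\mathbb H$ is continuous.
- (iii) $W=W_0+W_1$ with independent summands in $\mathbb B$, where $W_0$ is centered Gaussian and its reproducing kernel Hilbert space contains $\mathbb H$. Neither law is known.

Part (i) contains the outcome model in Theorem 3 of Antonelli et al. (2023), for any continuous bases. Parts (ii) and (iii) ensure that the strata overlap across covariate values. For example, let $\mathbb H$ consist of the restrictions of $L^2(\mathbb R)$ functions with frequencies in a fixed bounded interval. Then $W_0$ may have any squared exponential or Matérn kernel.

A function on $\mathbb H$ is *entire* if it extends to the complexification of $\mathbb H$, bounded on bounded sets and holomorphic on finite-dimensional subspaces.

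**Assumption 5** (Analytic independence). For each rational $t\in\mathcal T$ and all entire $G_1,\dots,G_J$, if $\sum_jb_j(t,x)G_j(\eta(x))=0$ for all $x$, then $\sum_jb_j(t,x)G_j(h)=0$ for all $x$ and all $h\in\mathbb H$.

The only unknown in this condition is $m$, which is identified. With affine $G_j$, it would be a linear independence condition of the kind used by Jiang and Ding (2021) and Antonelli et al. (2023).

### 4.2 Identification of the kernel and of the full law

What can be learned depends on which features of the trajectory affect the outcome. Define
$$N_t=\{d\in\mathbb B:\ d(t)=0,\ f(t,s+vd,x)=f(t,s,x)\text{ for all }s,v,x\}.$$
Principal ignorability says that every $N_t$ is as large as possible.

For non-Gaussian laws we use a distributional version of $N_t=\{0\}$. Consider finite signed measures $\nu$ on $\mathbb B$ with total mass zero and finite moments of all orders. Call $f$ *separating at $t$* if
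$$\int f(t,h+w,x)\,\nu(dw)=0\quad\text{for all }h,x$$
implies that the image of $\nu$ under $w\mapsto w-w(t)$ is zero. Taking $\nu=\delta_d-\delta_0$ shows that this implies $N_t=\{0\}$.

Finally, call $\mu$ *complete* if $P$ is injective on regular functions. Appendix A shows that every Gaussian law is complete. So is the law of a Gaussian process plus an independent term $\sum_{k\le q}U_kd_k$, where $d_k\in\mathbb B$ and $U$ has all moments and a nonvanishing characteristic function.

**Theorem 2** (Nonparametric identification). *Work in the model given by Assumption 4, and suppose $m$ satisfies Assumption 5.*

- *(a) Two Gaussian specifications with mean $m$ are equivalent if and only if*
$$Pf=\tilde P\tilde f\qquad\text{and}\qquad\tilde K_t-K_t\in N_t\ \text{ for all }t.$$
*In particular, if $N_t=\{0\}$ for a dense set of $t$, then $K$, $f$ and all estimands (1) are identified among Gaussian specifications.*
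- *(b) If $f$ is separating at a dense set of $t$, then $\mu$ is identified among all specifications. If $\mu$ is also complete, then $f$ and all estimands (1) are identified.*

The proof is in Appendix C. Part (a) makes precise the observation of Antonelli et al. (2023) that information on dependence comes from violations of principal ignorability. It also strengthens their result for a linear outcome model.

**Corollary 1.** *In the setting of Theorem 2(a), suppose*
$$f(t,s,x)=\lambda(t,x)+\psi(t)s(t)+\int_0^L\beta(t-t')s(t')\,dt'$$
*with $\beta$ continuous. Then $f$ is identified, whatever the kernel. If*
$$\Delta(r)=\beta(r)\beta(L-r)-\beta(-r)\beta(r-L)$$
*is nonzero on a dense subset of $[0,L]$, then a stationary $K$ is identified among stationary kernels.*

For their choice $\beta(r)=\zeta_1r+\zeta_2r^2$, we get $\Delta(r)=2\zeta_1\zeta_2Lr(L-r)$. The entire correlation function is thus identified when $\zeta_1\zeta_2\ne0$.

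### 4.3 Generic validity of the conditions

A set is *residual* if its complement is a countable union of nowhere dense sets. For $q\ge1$, let $\mathcal F_q$ consist of the continuous $F=(F_1,\dots,F_J)$ for which $|F(t,s)|/(1+\|s\|)^q$ is bounded and tends uniformly to zero as $\|s\|\to\infty$. The supremum of this ratio makes $\mathcal F_q$ a Banach space.

**Theorem 3.**

- *(a) For any basis $b$ and any $r\in\{0,1,\dots,\infty\}$, Assumption 5 holds for a residual set of $\eta\in C^r(\mathcal X;\mathbb H)$.*
- *(b) If the $b_j$ are polynomials in $x_1$, it holds for $\eta(x)=\sum_{k\ge1}2^{-k}\sin(\pi^{-k}x_1)h_k$, where $(h_k)$ is any orthonormal basis of $\mathbb H$.*
- *(c) For a residual set of $F\in\mathcal F_q$, the function $f$ is separating at every $t$.*
- *(d) If, for some $x$, $f(t,\cdot,x)$ is a continuous affine functional plus a nonzero multiple of $\operatorname{range}(\cdot)$, then $f$ is separating at $t$.*

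The proof is in Appendix D. Parts (a) and (c) show that one scalar covariate generically identifies the law of the infinite-dimensional stratum. Part (d) concerns the feature that distinguishes associative from dissociative strata. Under Assumptions 4 and 5, adding any nonzero multiple of it to a linear model identifies the full law of the strata.

## 5 Discussion

A parametric effect of the trajectory on the outcome is not needed for identification with continuous treatments. It is enough to restrict how the outcome model depends on the treatment, as in Theorem 1, or on the covariates, as in Theorem 2. Some restriction is unavoidable, by Theorem 2 of Antonelli et al. (2023).

The two results are complementary. Theorem 1 needs no covariate variation, but uses a grid and a kernel family. Theorem 2 needs neither, but Assumption 5 fails when the curves $m_x$ span a finite-dimensional space. We prove no estimation rates. Both arguments invert Gaussian smoothing and use analytic continuation, so estimation will need regularization, and identification may be weak in finite samples.

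## Appendix A: Observational equivalence and completeness

We use the Cameron–Martin theorem (Bogachev, 1998, Chapter 2). Let $W_0$ be centered Gaussian in $\mathbb B$, with reproducing kernel Hilbert space $H_0$. There is a linear isometry $\ell$ from $H_0$ onto the closed $L^2$ span of the $W_0(t)$, which sends the kernel section at $t$ to $W_0(t)$. For regular $\Phi$ and $h\in H_0$,
$$E\Phi(h+W_0)=E\big[\Phi(W_0)\exp\{\ell(h)-\langle h,h\rangle_{H_0}/2\}\big].\tag{4}$$
The variables $e^{\ell(h)}$ span a dense subspace of $L^2(\sigma(W_0))$.

**Completeness.** Suppose $E\Phi(h+W_0)=0$ for all $h\in\mathbb B$. Applying (4) to $\Phi(h_0+\cdot)$ gives $\Phi(h_0+W_0)=0$ almost surely. Zero lies in the support of $W_0$, so $\Phi(h_0)=0$. Hence Gaussian laws are complete, and the same argument applies in $\mathbb R^M$.

Now let $W=W_0+\sum_kU_kd_k$ as in Section 4.2, and suppose $P\Phi=0$. For fixed $h$, the function $\gamma(z)=E\Phi(h+\sum_kz_kd_k+W_0)$ is a tempered distribution with $E\gamma(z+U)=0$. Its Fourier transform is annihilated by a smooth nonvanishing function. So $\gamma=0$, and Gaussian completeness gives $\Phi=0$.

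**Proof of Proposition 1.** By Assumptions 1 and 2, $W$ is independent of $(T,X)$. Given $T=t$ and $X=x$, the variables
$$S,\qquad e^{iu\{S-m(t,x)\}},\qquad Ye^{iu\{S-m(t,x)\}}$$
have means $m(t,x)$, $Ee^{iuW(t)}$ and $A_{t,u}(m_x,x)$. These are continuous in $(t,x)$, and $(T,X)$ has support $\mathcal T\times\mathcal X$. The observed law therefore determines them everywhere.

Conversely, assume the three conditions and use the same law of $(T,X)$ in both specifications. Then $(T,X,S)$ has the same law in both. By uniqueness of Fourier transforms, the regression $r$ of $f(T,\mathbf S,X)$ on $(T,X,S)$ is also the same. Let $\Pi$ and $\tilde\Pi$ be the conditional laws of the residual from this regression, in versions that have mean zero everywhere.

Using one independent uniform variable, draw $\epsilon(t)$ from $\tilde\Pi(\cdot\mid t,X,S(t))$ in the first specification, and likewise from $\Pi$ in the second. Set it to zero on the null set of $t$ where it is not integrable. These errors have conditional mean zero and preserve Assumption 1. In both specifications, $Y-r$ then has conditional law $\Pi*\tilde\Pi$.

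For Gaussian $W$, the function $A_{t,u}$ is entire in $u$, and (4) gives
$$A_{t,-iv}(h,x)=e^{v^2K(t,t)/2}\,Pf(t,h+vK_t,x).\tag{5}$$
This yields (2). ∎

## Appendix B: Proof of Theorem 1

We start with a classical fact from differential algebra.

**Lemma 1.** *Let $u_1,\dots,u_N$ be positive real-analytic functions on an interval, with rational logarithmic derivatives. If no ratio $u_i/u_j$ with $i\ne j$ is rational, then they are linearly independent over the rational functions.*

*Proof.* Take a shortest relation $\sum_{i\le n}r_iu_i=0$ with nonzero rational $r_i$. Then $n\ge2$. Put $w_i=r_iu_i/(r_1u_1)$. We have $\sum_{i\ge2}w_i'=0$, and each $w_i'$ is a rational multiple of $u_i/u_1$. This relation is shorter, so $w_2'=0$. Then $u_2/u_1$ is rational, a contradiction. ∎

**Step 1: reduction.** Take two equivalent specifications in one of the three models. They share $m$ and $\sigma$ by Proposition 1. Since (ii) concerns only $m$, either (ii) holds for both or (i) holds for both.

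Fix $x$ and suppress it. Let $I$ be an open interval containing no knot of either specification. A subscript $g$ denotes restriction to the grid. With $Z$ standard normal, put
$$k(t)=\sigma^{-2}(K(t,t_j))_{j\le M},\qquad G(t,z)=EF(t,m_g+z+W_g),$$
$$\Psi(t,y)=E(\psi-\tilde\psi)(t,y+\sigma Z).$$
On $I$, the functions $G$ and $\Psi$ are polynomials in $t$. The coefficients of $F$ and $\psi$ are regular, by interpolation in $t$. Both kernel families are strictly positive definite, so the coefficients of $G$ and $\Psi$ are convolutions with nondegenerate normal densities. They are therefore entire in $z$ and $y$.

After rescaling $v$, equation (2) reads
$$(\lambda-\tilde\lambda)(t)+\Psi(t,m(t)+v)=\tilde G(t,v\tilde k(t))-G(t,vk(t)).\tag{6}$$
Expand $G(t,z)=\sum_\alpha c_\alpha(t)z^\alpha$, where the $c_\alpha$ are polynomials. The coefficient of $v^n$ in $G(t,vk(t))$ is
$$Q_n(t)=\sum_{|\alpha|=n}c_\alpha(t)k(t)^\alpha.$$
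In model (a), only multi-indices with a single nonzero entry occur for $n\ge1$, and we restrict $\alpha$ to these.

**Step 2: independence.** Fix $n\ge1$. Consider the function $1$, the functions $k^\alpha$ with $|\alpha|=n$, and, if $\rho\ne\tilde\rho$, the functions $\tilde k^\alpha$ with $|\alpha|=n$. We claim that they are linearly independent over the polynomials on $I$.

For the squared exponential kernel, there are constants $C_\alpha>0$ with
$$k(t)^\alpha=C_\alpha\exp\Big\{\Big(-nt^2+2t\sum_j\alpha_jt_j\Big)\Big/\rho\Big\}.\tag{7}$$
In models (a) and (b), distinct $\alpha$ of order $n$ have distinct sums $\sum_j\alpha_jt_j$. Distinct values of $\rho$ give distinct, nonzero quadratic terms. Every ratio of two listed functions is thus the exponential of a nonconstant polynomial, and Lemma 1 applies.

In model (c), every ratio has the form $R^{-\tau}$ with $R$ rational. The function $R$ is nonconstant, because the points $t_j\pm i\sqrt\rho$ are distinct for distinct pairs $(j,\rho)$. The logarithmic derivative of $R^{-\tau}$ then has an irrational residue. So $R^{-\tau}$ is not rational, and Lemma 1 applies again.

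**Step 3: $\Psi$ does not depend on $y$.** Under (i), $\Psi$ is a polynomial in $(t,y)$. Suppose its degree in $y$ is $n\ge1$, with leading coefficient $c(t)\not\equiv0$. Comparing coefficients of $v^n$ in (6) gives $c=\tilde Q_n-Q_n$, contrary to Step 2.

Otherwise (ii) holds and the kernel is squared exponential. Differentiate (6) in $v$ and set $v=y-m(t)$:
$$\partial_y\Psi(t,y)=\tilde k(t)\cdot\nabla_z\tilde G\big(t,\{y-m(t)\}\tilde k(t)\big)-k(t)\cdot\nabla_zG\big(t,\{y-m(t)\}k(t)\big).$$
Fix $y$. Extend the polynomials in $t$, and $m|_I$, analytically to $\mathbb R$. The identity then holds for all real $t$. As $t\to\infty$, the second arguments of $G$ and $\tilde G$ tend to zero, so the gradients grow at most polynomially. Since $k$ and $\tilde k$ have Gaussian decay, the right side tends to zero. The left side is a polynomial in $t$, so it vanishes.

**Step 4: identification.** By Step 3 and completeness, $\psi-\tilde\psi$ does not depend on $s(t)$. Also, (6) now gives $Q_n=\tilde Q_n$ for all $n\ge1$. There are two cases.

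If $\rho=\tilde\rho$, Step 2 gives $c_\alpha=\tilde c_\alpha$ for all $\alpha\ne0$. By completeness, $F-\tilde F$ does not depend on $s$.

If $\rho\ne\tilde\rho$, Step 2 gives $c_\alpha=\tilde c_\alpha=0$ for all $\alpha\ne0$. Then neither $F$ nor $\tilde F$ depends on $s$.

In both cases, (6) at $v=0$ yields $f=\tilde f$ on $I$. These conclusions hold for every $I$ and $x$, and hence everywhere by continuity. So $f$ is identified, and $\rho\ne\tilde\rho$ forces principal ignorability.

Conversely, under principal ignorability $A_{t,u}$ depends on $\mu$ only through the law of $W(t)$. By Proposition 1, every value of $\rho$ then gives an equivalent specification.

**Step 5: necessity of the grid condition.** If the condition fails, there is a nonzero $\gamma\in\mathbb Z^M$ with $\sum_j\gamma_j=\sum_j\gamma_jt_j=0$. Let $\gamma^+$ and $\gamma^-$ be its positive and negative parts. By (7), $k^{\gamma^+}=Ck^{\gamma^-}$ for a constant $C$. The nonzero homogeneous polynomial $R(z)=z^{\gamma^+}-Cz^{\gamma^-}$ therefore vanishes at every point $vk(t)$.

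Gaussian smoothing preserves leading terms, so it is a bijection on polynomials. Choose a polynomial $R_0$ with $ER_0(z+W_g)=R(z)$, and put
$$\tilde f(t,s,x)=f(t,s,x)+R_0\big((s-m_x)_g\big).$$
Then $\tilde f\ne f$, Assumption 3 holds for $\tilde f$, and (2) holds with $\tilde K=K$. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

**Step 1: extension to all trajectories.** For regular $\Phi$, conditioning on $W_1$ and using (4) gives
$$E\Phi(h+W)=E\big[\Phi(W)\exp\{\ell(h)-\langle h,h\rangle_{H_0}/2\}\big],\qquad h\in\mathbb H.$$
The inclusion $\mathbb H\subset H_0$ is bounded, by the closed graph theorem. Extend $\ell$ linearly and the inner product bilinearly to complex $h=h_1+ih_2$. The exponential then has squared $L^2$ norm $\exp(\|h_1\|_{H_0}^2+\|h_2\|_{H_0}^2)$. The Cauchy–Schwarz inequality and dominated convergence show that $h\mapsto E\Phi(h+W)$ is entire.

Apply this to $\Phi(s)=F_j(t,m_*+s)e^{ius(t)}$ and multiply by $e^{-iuh(t)}$. We obtain
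$$A_{t,u}(m_*+h,x)=\sum_jb_j(t,x)G_j(h)$$
with entire $G_j$. For an equivalent specification, $A_{t,u}-\tilde A_{t,u}$ has the same form, and it vanishes at $h=\eta(x)$ by Proposition 1. By Assumption 5, it vanishes for all $h\in\mathbb H$ when $t$ is rational. Continuity and density give
$$A_{t,u}(h,x)=\tilde A_{t,u}(h,x)\quad\text{for all }t,u,x\text{ and }h\in\mathbb B.\tag{8}$$

**Step 2: part (a).** Equivalent Gaussian specifications have equal marginal variances. By (5) and (8),
$$Pf(t,h+vK_t,x)=\tilde P\tilde f(t,h+v\tilde K_t,x)$$
for all arguments. Setting $v=0$ gives $Pf=\tilde P\tilde f$. Hence $Pf(t,\cdot,x)$ is invariant along $d=\tilde K_t-K_t$. Completeness, applied to $f(t,\cdot+vd,x)-f(t,\cdot,x)$, gives $d\in N_t$.

Conversely, the two stated conditions imply equal marginal variances and (2). If $N_t=\{0\}$ on a dense set, then $K=\tilde K$ by continuity, and $f=\tilde f$ by completeness.

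**Step 3: part (b).** Let $W,V,V^*$ be independent with laws $\mu,\tilde\mu,\tilde\mu$, and suppress $(t,x)$ in $f$. Evaluating (8) at $h+V$ and averaging gives
$$E\big[f(h+V+W)e^{iuW(t)}\big]=E\big[\tilde f(h+V+V^*)e^{iuV^*(t)}\big].$$
Evaluating $A_{t,0}=\tilde A_{t,0}$ at $h+V$, multiplying by $e^{iuV(t)}$ and averaging gives
$$E\big[f(h+V+W)e^{iuV(t)}\big]=E\big[\tilde f(h+V+V^*)e^{iuV(t)}\big].$$
The right sides agree by symmetry. Therefore the complex measure
$$\nu(B)=E\big[1\{V+W\in B\}\,(e^{iuW(t)}-e^{iuV(t)})\big]$$
annihilates every translate of $f(t,\cdot,x)$. It has all moments, and it has mass zero by Proposition 1.

Choose distinct points $t_1,\dots,t_n$ at which $f$ is separating. Let $\phi$ and $\tilde\phi$ be the characteristic functions of $W$ and $V$ at these points, and let $e_j$ be the $j$th unit vector. If $\xi\in\mathbb R^n$ has zero sum, then $\sum_l\xi_lw(t_l)$ is a function of $w-w(t_j)$. Applying the separating property at $t_j$ to the real and imaginary parts of $\nu$ gives
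$$\phi(\xi+ue_j)\,\tilde\phi(\xi)=\phi(\xi)\,\tilde\phi(\xi+ue_j).$$

For $\theta$ near zero, take $u=\sum_l\theta_l$ and $\xi=\theta-ue_j$. Then $(\phi/\tilde\phi)(\theta)=(\phi/\tilde\phi)(\xi)$, and $\xi$ does not depend on $\theta_j$. This holds for every $j$, so $\phi/\tilde\phi=1$ near zero. Exponential moments then imply that the two finite-dimensional laws agree. Since the paths are continuous and the separating points are dense, $\mu=\tilde\mu$.

Finally, (8) at $u=0$ gives $P(f-\tilde f)=0$. So $f=\tilde f$ when $\mu$ is complete. ∎

**Proof of Corollary 1.** Since $f$ is affine in $s$, we have $\tilde P\tilde f=Pf=f=\tilde Pf$. Hence $\tilde f=f$.

For stationary kernels, write $(\tilde K-K)(t,t')=d(|t-t'|)$. Theorem 2(a) gives $d(0)=0$ and $\int_{t-L}^t\beta(r)d(|r|)\,dr=0$ for all $t$. Differentiating at $t=r$ and at $t=L-r$ gives
$$\beta(r)d(r)=\beta(r-L)d(L-r),\qquad\beta(L-r)d(L-r)=\beta(-r)d(r).$$
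Hence $\Delta(r)d(r)=0$, and $d=0$ by continuity. ∎

## Appendix D: Proof of Theorem 3

**Lemma 2.** *Let $b$ be a continuous $\mathbb R^J$-valued function on an open interval. There is an open subinterval $I$ with the following property. If $g:I\to\mathbb C^J$ is real-analytic and $b\cdot g$ vanishes on some open subinterval of $I$, then $b\cdot g$ vanishes on $I$.*

*Proof.* Choose $I$ and analytic $g^1,\dots,g^n$ on $I$ that satisfy $b\cdot g^i=0$ and are linearly independent at some point, with $n\in\{0,\dots,J\}$ as large as possible. They are then independent off a discrete set.

Suppose $b\cdot g=0$ on a subinterval. By maximality, $g,g^1,\dots,g^n$ are dependent at every point of it. Their minors are analytic, so they are dependent throughout $I$. Thus $g$ lies in the span of the $g^i$ off the discrete set, and $b\cdot g=0$ on $I$ by continuity. ∎

**Part (a).** It suffices to treat one rational $t$. Write $b(x)=(b_j(t,x))_j$. Take $(x^*,h^*)$ from a fixed countable dense subset of $(0,1)^p\times\mathbb H$, and take integers $R>\|h^*\|$ and $N$.

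Let $\mathcal G$ be the set of holomorphic $\mathbb C^J$-valued maps $G$ on the open complex ball of radius $R+1$ with $|G|\le N$ and $b(x^*)\cdot G(h^*)=1$. Let $\mathcal E$ be the set of $\eta$ with $\sup\|\eta\|\le R$ such that $b\cdot G(\eta)\equiv0$ for some $G\in\mathcal G$. Every $\eta$ that violates Assumption 5 at $t$ lies in one of these countably many sets. We show that each $\mathcal E$ is closed and has empty interior.

By Cauchy's estimates, $\mathcal G$ is uniformly Lipschitz on smaller balls. By separability and Montel's theorem, every sequence in $\mathcal G$ has a subsequence converging pointwise to a member of $\mathcal G$. These two facts show that $\mathcal E$ is closed.

Suppose $\eta$ is an interior point of $\mathcal E$. After scaling it slightly, we may assume $\sup\|\eta\|<R$. Restrict $b$ and $\eta$ to the segment $x=(z,x_2^*,\dots,x_p^*)$, $z\in[0,1]$. For $z$ near $x_1^*$, we have $|b(z)\cdot G(h^*)|\ge1/2$ for all $G\in\mathcal G$. Within this neighborhood, choose $I$ by Lemma 2.

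Take smooth $[0,1]$-valued cutoffs $\chi$ and $\chi^*$ with disjoint supports in $I$, such that $\chi=1$ on an open interval $I'$ and $\chi^*(z^*)=1$ for some $z^*$. The curve $c=(1-\chi^*)\eta+\chi^*h^*$ stays in the open ball of radius $R$. Its Bernstein polynomials, adjusted by constants, give polynomial curves $p_n\to c$ in $C^r$ with $p_n(z^*)=h^*$. Put
$$\eta_n(x)=\eta(x)+\chi(x_1)\{p_n(x_1)-c(x_1)\}.$$
For large $n$, we have $\eta_n\in\mathcal E$ and $\sup\|p_n\|<R$.

On the part of the segment over $I'$, we have $\eta_n=p_n$. So some $G\in\mathcal G$ satisfies $b\cdot G(p_n)=0$ on $I'$. The map $G\circ p_n$ is real-analytic on $I$, so Lemma 2 extends this identity to $z^*$. This gives $b(z^*)\cdot G(h^*)=0$, a contradiction.

**Part (b).** Fix $t$ and $x_2,\dots,x_p$, and put $z=x_1$. Write $\sum_jb_jG_j(h)=\sum_{l\le d}z^l\Gamma_l(h)$ with entire $\Gamma_l$. The series for $\eta$ converges locally uniformly for complex $z$. The identity $\sum_lz^l\Gamma_l(\eta(z))=0$ therefore extends from $[0,1]$ to $\mathbb R$.

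The numbers $\pi^{-k}$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, every finite sum $h=\sum_ka_kh_k$ with $|a_k|\le2^{-k}$ is the limit of $\eta(z_i)$ along some sequence $z_i\to\infty$. Dividing the identity by $z_i^d$ gives $\Gamma_d(h)=0$. By analyticity, $\Gamma_d$ vanishes on every finite coordinate subspace, and hence on $\mathbb H$. Downward induction on $l$ completes the proof.

**Part (c).** We adapt the translation argument of Birkhoff (1929). Since $\mathbb B$ is separable, there is a countable family of bounded continuous functions $\varphi_i$ with bounded support that determines finite measures. Put $\Phi_i=(\varphi_i,0,\dots,0)$, and let $\Theta_hF(t,s)=F(t,h+s)$. Each $\Theta_h$ is bounded on $\mathcal F_q$, so the sets
$$\mathcal U_{i,n}=\{F:\|\Theta_hF-\Phi_i\|<1/n\text{ for some }h\}$$
are open.

They are also dense. Functions $F$ with bounded support are dense in $\mathcal F_q$. For such $F$, as $\|h\|\to\infty$,
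$$F+\Theta_{-h}\Phi_i\to F\qquad\text{and}\qquad\Theta_h(F+\Theta_{-h}\Phi_i)\to\Phi_i.$$

Suppose $F$ lies in every $\mathcal U_{i,n}$ and $\nu$ annihilates all translates of $f(t,\cdot,x)$. Since $b_1=1$ and $\nu$ has finite moments, passing to the limit gives $\int\varphi_i\,d\nu=0$ for all $i$. Thus $\nu=0$.

**Part (d).** Let $\nu$ have mass zero and annihilate all translates. The affine part contributes a constant, so $\int\operatorname{range}(h+w)\,\nu(dw)$ does not depend on $h$.

Take distinct points $u_0=t,u_1,\dots,u_k$. Choose a continuous $d:\mathcal T\to[0,1]$ that vanishes exactly at these points and equals one at exactly one point $u_*$. As $n\to\infty$,
$$\operatorname{range}(h-nd+w)-n\ \longrightarrow\ \max_i(h+w)(u_i)-(h+w)(u_*),$$
and the left side is bounded in absolute value by $2\|h+w\|$. By dominated convergence and the zero mass of $\nu$, the integral $\int\max_i\{a_i+w(u_i)\}\,\nu(dw)$ does not depend on $a\in\mathbb R^{k+1}$. Its right derivative in $a_0$ is therefore zero:
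$$\nu\{w:\ w(u_i)-w(t)\le a_0-a_i\text{ for all }i\ge1\}=0.$$
So all finite-dimensional distributions of $w-w(t)$ under $\nu$ vanish, and $f$ is separating at $t$. ∎
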